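# Regularization Needs Recall: A Sharp Threshold for Markov Policies in Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian reinforcement learning (RL), a policy trained on $N$ sampled tasks should perform well on a new task. Tamar, Soudry and Zisselman showed that any positive amount of $L_2$ regularization makes the optimal *history dependent* policy stable, provided that all tasks induce comparable distributions over the policy's input. Their bound does not depend on the number of states. We ask whether this guarantee extends to *Markov* policies, and find a phase transition. For horizon $T$, an even number $|A|$ of actions, and costs in $[0,C_{\max}]$, the critical regularization weight is
$$(1+o(1))\,\frac{|A|\,C_{\max}T^2}{2\pi^2}.$$
Above it, the learned policy is uniformly stable at rate $1/N$ on every state space. Below it, stability fails, and no sample size independent of the state space makes the generalization gap vanish. The threshold is the blow-up time of a Riccati equation, which describes how the regularizer amplifies its own penalties. We also show that, at a fixed horizon, the number of tasks needed to learn a Markov policy is governed by the best locally decodable codes. It is logarithmic in the number of states for two steps, and exceeds every power of the logarithm for three.

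## 1 Introduction

Must an agent remember its past for regularization to help it generalize? In Bayesian RL, tasks are Markov decision processes (MDPs) drawn from a prior, and the usual approach is empirical risk minimization (ERM) on a sample of them. Tamar, Soudry and Zisselman (2022) proved that a per-step $L_2$ penalty makes ERM uniformly stable. Their result holds for every weight $\lambda>0$, so the weight can decrease with the sample size and the regret tends to zero. It assumes that the probability of any history varies between tasks by at most a factor $D$.

As those authors observe, $D$ can be exponential in the horizon. They also note that many earlier studies train Markov policies, which see only the current state. For such policies, the natural assumption is that *state* probabilities vary by at most a factor $D$, which is far easier to satisfy. A Markov version of their theorem would therefore be attractive. We ask whether one exists.

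Our main result identifies the weights for which it does. Define the *critical horizon*
$$T_\lambda=\pi\sqrt{\frac{2\lambda}{|A|\,C_{\max}}}.$$
If $T\le T_\lambda-O(1)$, regularized ERM over Markov policies is uniformly stable, whatever the number of states. If $T\ge T_\lambda+O(\log T_\lambda)$, it can overfit at arbitrarily large sample sizes. In this range it can be unstable even under the original assumption on histories, so the instability is caused by the lack of recall.

One might expect a critical weight of order $T$, the scale of the total cost. The order is $T^2$ because the penalty is itself a cost. A task can pay the penalty at a state whose action distribution was tuned for other tasks. Earlier states then move further from uniform to avoid that payment, and their own penalties grow.

We also determine what can be learned when the sample size may depend on the state space. Here a Markov policy acts as a codeword, and a task acts as a decoder that reads $T$ of its symbols. This correspondence holds in both directions.

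Section 2 reviews earlier work and Section 3 gives background. Section 4 formulates the problem and relates it to codes. Section 5 studies regularized Markov policies, Sections 6 and 7 prove the two sides of the threshold, and Section 8 concludes.

## 2 Related Work

The closest work is that of Tamar et al. (2022), which builds on the analysis of regularized MDPs by Shani et al. (2020). It relies on a Bellman optimality equation over histories, which has no counterpart for Markov policies in a mixture of MDPs. Rimon et al. (2022) estimate the prior, and obtain bounds in terms of its dimension. Ye et al. (2023) learn Markov policies from sampled tasks. Their bound uses the logarithm of a covering number of the policy class, which grows linearly with the number of states.

Optimizing memoryless policies under partial observability is known to be hard (Littman 1994). Ghosh et al. (2021) connect partial observability to generalization, and show that indiscriminate randomization can be far from optimal. Uniqueness of solutions under strong regularization is familiar from quantal response equilibria (McKelvey and Palfrey 1995). We know of no earlier work that locates a stability or generalization threshold for Markov policies.

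Smooth codes are due to Katz and Trevisan (2000). Briët, Dvir and Gopi (2019) showed that slow uniform convergence of smooth low-degree functions is equivalent to the existence of good locally decodable codes. Theorem 1 carries their idea over to MDPs, where the decoder has no private memory. Our overfitting example also uses the two-server private information retrieval scheme of Chor et al. (1998), with two time steps in the role of the servers.

## 3 Background

### 3.1 MDPs and Markov Policies

All tasks share a finite action set $A$, an initial distribution, and a finite state space $S=S_1\sqcup\dots\sqcup S_T$. The state at step $t$ lies in $S_t$; that is, time is part of the state. A task $M$ specifies transitions and costs $C_M(s,a)\in[0,C_{\max}]$.

A Markov policy $\sigma$ assigns an action distribution $\sigma(\cdot|s)$ to each state. We reserve $\pi$ for the constant. Let $P(s|M;\sigma)$ be the probability of visiting $s$, and let
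$$L_M(\sigma)=\mathbb E_{\sigma;M}\sum_{t=1}^TC_M(s_t,a_t).$$
The averages of $L_M$ over the prior and over $N$ independent training tasks are denoted $L$ and $\hat L$. The *generalization gap* is $L-\hat L$.

### 3.2 Stability and Uniform Convergence

A learner has *uniform stability* $\beta$ if removing one task from any sample of size $N$ changes its loss on every task by at most $\beta$. By Theorem 12 of Bousquet and Elisseeff (2002), with probability at least $1-\delta$ its gap is at most
$$2\beta+(4N\beta+C_{\max}T)\sqrt{\ln(1/\delta)/(2N)}.\tag{1}$$

A class of $[0,1]$-valued functions *$\epsilon$-shatters* $M_1,\dots,M_k$ if there are thresholds $\tau_i$ such that every $z\in\{\pm1\}^k$ has a function $f_z$ in the class with $z_i(f_z(M_i)-\tau_i)\ge\epsilon$ for all $i$. Let $\mathrm{fat}(\epsilon)$ be the largest such $k$. For a universal $c_0>0$,
$$N=O\Big(\epsilon^{-2}\big[(1+\mathrm{fat}(c_0\epsilon))\ln^2(2/\epsilon)+\ln(1/\delta)\big]\Big)\tag{2}$$
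samples make all empirical means $\epsilon$-accurate with probability at least $1-\delta$ (Bartlett and Long 1998).

### 3.3 Smooth Codes

A map $E:\{\pm1\}^k\to\{\pm1\}^n$ is a *$(q,c,\eta)$-smooth code* if each $i\in[k]$ has a randomized nonadaptive decoder with the following properties:

- It reads at most $q$ coordinates.
- It reads any given coordinate with probability at most $c/n$.
- For every $z$, on input $E(z)$ it returns $z_i$ with probability at least $1/2+\eta$.

Up to changes in the constant parameters, these are the binary $q$-query locally decodable codes (Katz and Trevisan 2000).

## 4 Problem Formulation

For $\lambda>0$, define
$$L_M^\lambda(\sigma)=L_M(\sigma)+\frac\lambda2\,\mathbb E_{\sigma;M}\sum_{t=1}^T\big\|\sigma(\cdot|s_t)-\sigma_{\rm unif}\big\|_2^2,$$
where $\sigma_{\rm unif}$ is uniform over actions. Up to an additive constant, this is the penalty $\frac\lambda2\|\sigma(\cdot|s)\|_2^2$ used in the analysis of Tamar et al. *Regularized ERM* returns a Markov policy $\hat\sigma$ that globally minimizes $\sum_jL^\lambda_{M_j}$.

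**Assumption 1.** For all tasks $M,M'$, Markov policies $\sigma$ and states $s$,
$$P(s|M;\sigma)\le D\,P(s|M';\sigma).$$

Throughout, $D>1$ and $\alpha=(D-1)/(D+1)$.

**Remark 1.** The *history version* of Assumption 1 imposes the same inequality on histories and history dependent policies. Under it, Corollary 1 of Tamar et al. gives stability $2D^2C_{\max}^2T^2|A|/(\lambda N)$ for history dependent policies. The state version is much weaker. For example, if every transition is replaced by a uniform one with probability $\zeta$, it holds with $D=|S|/\zeta$, while history ratios may be exponential in $T$.

### 4.1 ERM and Locally Decodable Codes

We first ask how many tasks are needed to compete with the best Markov policy.

**Theorem 1.** Fix $T\ge2$, $|A|\ge2$ and $D>1$, and let $C_{\max}=1$.

1. For all $c,\eta>0$ there is $\epsilon>0$ with the following property. Every $(T,c,\eta)$-smooth code from $k$ bits to $n$ bits yields a task family with at most $2Tn$ states that satisfies Assumption 1. On this family, every learner using $N\le\epsilon k$ tasks has expected loss above $\min_\sigma L(\sigma)+\epsilon$ for some prior.
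2. For every $\epsilon\in(0,1)$ there are $c,\eta>0$ with the following property. Let $k$ be the largest message length of a $(T,c,\eta)$-smooth code of length at most $c|S|$. Under Assumption 1, if $N\ge c\,(k+\ln(2/\delta))$, then $\sup_\sigma|L(\sigma)-\hat L(\sigma)|\le\epsilon$ with probability at least $1-\delta$.

*Proof.* (Sketch; full proof in Appendix A.) A task walks through the queries of a decoder and keeps a noisy parity of the answers in the state. Each query is uniformly distributed, which gives Assumption 1. Conversely, policies that shatter $k$ tasks encode $k$ bits, and one simulated trajectory decodes a bit. ∎

**Corollary 1.** Fix $T,|A|,D$ as above and a sufficiently small accuracy. The worst-case number of tasks needed under Assumption 1 is $\Theta(\log|S|)$ for $T=2$. For $T\ge3$, it is at least $(\log|S|)^{\omega(1)}$ and at most $|S|^{1-2/T}\,\mathrm{polylog}|S|$.

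*Proof.* Apply Theorem 1 to the following facts about binary codes with constant parameters. For two queries, the Hadamard code has $n=2^k$, and $n\ge2^{\Omega(k)}$ is necessary (Kerenidis and de Wolf 2004). For three queries, there are codes with $n=\exp(k^{o(1)})$ (Efremenko 2012). For $q\ge3$, every code has $k\le n^{1-2/q}\,\mathrm{polylog}\,n$. This is due to Kerenidis and de Wolf for even $q$, Alrabiah et al. (2023) for $q=3$, and Basu et al. (2025) and Janzer and Manohar (2025) for the other odd $q$. ∎

Thus no learner has a regret bound that is independent of $|S|$ and vanishes with $N$. Regularization might still ensure that the training loss predicts the test loss. The rest of the paper determines when it does.

## 5 Regularized Markov Policies

In this section and in all proofs, we divide costs and $\lambda$ by $C_{\max}$, so that $C_{\max}=1$. Let $\langle\cdot\rangle$ denote the uniform average over actions, and let $\operatorname{osc}$ denote maximum minus minimum. Put
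$$\nu=\lambda/|A|,\qquad x_s(a)=|A|\,\sigma(a|s)-1 .$$
Then $\langle x_s\rangle=0$, and the penalty at $s$ is $\frac\nu2\langle x_s^2\rangle$. For a nonzero, finitely supported measure $\mu$ on tasks, let $F_\mu=\sum_M\mu(M)L_M^\lambda$.

Let $Q_M(s,a)$ be the cost of action $a$ at $s$, plus all expected later costs and penalties. Let $\hat Q(s,a)$ be its average over tasks, with weights proportional to $\mu(M)P(s|M;\sigma)$.

**Lemma 1.** If $\sigma$ minimizes $F_\mu$ and reaches $s$, then $x_s$ minimizes $\langle x\,\hat Q(s,\cdot)\rangle+\frac\nu2\langle x^2\rangle$ subject to $\langle x\rangle=0$ and $x\ge-1$. In particular, if $\operatorname{osc}\hat Q(s,\cdot)\le\nu$, then $x_s=-(\hat Q-\langle\hat Q\rangle)/\nu$.

*Proof.* A trajectory visits $s$ at most once, so neither $P(s|M;\sigma)$ nor $Q_M(s,\cdot)$ depends on $x_s$. As a function of $x_s$, the objective is therefore a constant plus a positive multiple of the stated expression. ∎

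With full recall, the optimal value at a history is at most the number of remaining steps, because the agent can switch to uniform play. A Markov policy cannot make this switch for one history alone. The resulting accumulation of penalties is described by
$$r_0=0,\qquad r_{k+1}=r_k+1+\frac{r_k^2}{8\nu}.\tag{3}$$

Let $\omega=\sqrt{8\nu}$, so that $T_\lambda=\pi\omega/2$. The function $\omega\tan(k/\omega)$ solves the Riccati equation $r'=1+r^2/\omega^2$ and is convex on $[0,T_\lambda)$. By induction,
$$r_k\le\omega\tan(k/\omega)=\omega\cot\frac{T_\lambda-k}{\omega}\le\frac{8\nu}{T_\lambda-k}\qquad(k<T_\lambda).\tag{4}$$

For the rest of this section, let Assumption 1 hold and suppose that $\Delta:=T_\lambda-T\ge200$. Define
$$\theta_t=\frac{r_{T-t+1}}{\nu}\le\frac8{\Delta+t-1},\qquad \Sigma_0=\{\sigma:\operatorname{osc}x_s\le\theta_t\text{ for all }t\text{ and }s\in S_t\}.$$
The set $\Sigma_0$ is compact and convex, and its policies have full support.

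**Lemma 2.** Under any $\sigma\in\Sigma_0$, the costs and penalties along a trajectory sum to at most $r_{T+1}$. Every minimizer of $F_\mu$ lies in $\Sigma_0$ once it is made uniform at the states it does not reach. This modification changes no task's loss.

*Proof.* If $\operatorname{osc}x_s\le r_k/\nu$, the penalty at $s$ is at most $r_k^2/(8\nu)$. Suppose the constraints of $\Sigma_0$ hold after step $t$. By (3), the cost at step $t$ and all later costs and penalties then sum to at most $r_{T-t+1}$. Taking $t=1$ and adding the first penalty proves the first claim.

The same bound gives $0\le\hat Q\le r_{T-t+1}\le\nu$ on $S_t$. For a minimizer, Lemma 1 then gives the constraint at every reached state of $S_t$, and backward induction proves the second claim. Finally, by Assumption 1, a state that is unreached in one task is unreached in all tasks. ∎

We next show that the objective is convex on $\Sigma_0$. Consider a perturbation $x+\epsilon\xi$ with $\langle\xi_s\rangle=0$ for all $s$, and define
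$$u_t=\frac{\xi_{s_t}(a_t)}{1+x_{s_t}(a_t)},\qquad\|\xi\|_M^2=\mathbb E_{\sigma;M}\sum_tu_t^2 .$$

**Lemma 3.** At every $\sigma\in\Sigma_0$ and for every task $M$,
$$\nabla^2L_M^\lambda[\xi,\xi]\ge\frac\nu3\|\xi\|_M^2,\qquad|\nabla L_M^\lambda[\xi]|\le\frac{9\nu\sqrt T}{\Delta}\|\xi\|_M,\qquad|\nabla L_M[\xi]|\le\frac T2\|\xi\|_M .$$

*Proof.* Put $v=r_{T+1}\le8\nu/(\Delta-1)$, and let $G\in[0,v]$ be the total of costs and penalties. The perturbed objective is
$$\mathbb E_{\sigma;M}\Big[\prod_t(1+\epsilon u_t)\,\big(G+\epsilon G_1+\tfrac{\epsilon^2}2G_2\big)\Big],\qquad G_1=\nu\sum_t\langle x_{s_t}\xi_{s_t}\rangle,\quad G_2=\nu\sum_t\langle\xi_{s_t}^2\rangle .$$
With $U=\sum_tu_t$, its first two derivatives at zero are
$$\mathbb E[UG]+\mathbb E G_1\qquad\text{and}\qquad\mathbb E\Big[G\Big(U^2-\sum_tu_t^2\Big)\Big]+2\,\mathbb E[UG_1]+\mathbb EG_2 .$$

The $u_t$ are martingale differences, so $\mathbb EU=0$ and $\mathbb EU^2=\|\xi\|_M^2$. We may therefore replace $G$ by $G-v/2$ in both expressions, which gives
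$$|\mathbb E[UG]|\le\tfrac v2\|\xi\|_M,\qquad\Big|\mathbb E\Big[G\Big(U^2-\sum_tu_t^2\Big)\Big]\Big|\le v\|\xi\|_M^2 .$$

Since $|x_s(a)|\le0.04$, the quantity $\langle\xi_{s_t}^2\rangle$ lies between $0.96$ and $1.04$ times $\mathbb E[u_t^2|s_t]$. Also $\langle x_{s_t}^2\rangle\le\theta_t^2/4$. Using Cauchy–Schwarz for $G_1$, we obtain
$$\mathbb EG_2\ge0.96\,\nu\|\xi\|_M^2,\qquad\mathbb EG_1^2\le\frac{1.04\,\nu^2}{4}\Big(\sum_t\theta_t^2\Big)\|\xi\|_M^2 .$$
As $\sum_t\theta_t^2\le64/(\Delta-1)$, the second derivative is at least
$$\nu\Big(0.96-\tfrac8{199}-\sqrt{1.04\cdot\tfrac{64}{199}}\Big)\|\xi\|_M^2\ge\tfrac\nu3\|\xi\|_M^2 .$$
As $\nu\theta_t\le v$, the first derivative has absolute value at most $\frac v2(1+1.02\sqrt T)\|\xi\|_M\le9\nu\sqrt T\,\|\xi\|_M/\Delta$. Finally, $\nabla L_M[\xi]$ is the covariance of $U$ with the total cost, which lies in $[0,T]$. ∎

## 6 Stability above the Threshold

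**Theorem 2.** Let Assumption 1 hold, let $N\ge2$, and suppose $T\le T_\lambda-200$. Then regularized ERM over Markov policies has uniform stability
$$\beta=\frac{27\,D\,C_{\max}T^{3/2}}{(T_\lambda-T)\,N}.$$
Consequently, its gap satisfies (1), with no dependence on $|S|$.

*Proof.* Discard the states that the uniform policy cannot reach. By Assumption 1, these are the same in all tasks. For $\tau\in[0,1]$, let $\mu_\tau$ give weight $\tau/N$ to the training task $M_j$ and weight $1/N$ to each other training task.

By Lemmas 2 and 3, $F_{\mu_\tau}$ has a unique minimizer $\sigma_\tau$. It lies in $\Sigma_0$, has full support, and has a positive definite Hessian. Uniqueness and compactness make $\sigma_\tau$ continuous in $\tau$. The implicit function theorem then makes it differentiable. Let $\xi$ be its derivative in the $x$ coordinates.

Put $\|\xi\|^2=\sum_M\mu_\tau(M)\|\xi\|_M^2$. The measure $\mu_\tau$ has mass at least $1/2$, so Assumption 1 gives $\|\xi\|_M\le\sqrt{2D}\,\|\xi\|$ for every task $M$. Differentiating $\nabla F_{\mu_\tau}(\sigma_\tau)=0$ and applying Lemma 3,
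$$\frac\nu3\|\xi\|^2\le\nabla^2F_{\mu_\tau}[\xi,\xi]=-\frac1N\nabla L^\lambda_{M_j}[\xi]\le\frac{9\nu\sqrt{2DT}}{\Delta N}\|\xi\| .$$
Hence, for every $M$,
$$\Big|\frac{d}{d\tau}L_M(\sigma_\tau)\Big|\le\frac T2\sqrt{2D}\cdot\frac{27\sqrt{2DT}}{\Delta N}=\frac{27DT^{3/2}}{\Delta N}.$$
Integrating over $\tau$ completes the proof. ∎

## 7 Overfitting below the Threshold

Recursion (3) allows a task to pay the largest cost and the largest penalty at every step. This can actually happen, up to an arbitrarily small error.

**Theorem 3.** Let $|A|$ be even, and suppose
$$T\ge T_\lambda+2\ln(1+T_\lambda)+40/\alpha .$$
There is $\gamma>0$, independent of $N$, such that the following hold.

1. For each $N$ there is a prior satisfying Assumption 1 such that, with probability tending to one as $N\to\infty$, every regularized ERM policy has gap at least $\gamma$.
2. There is a fixed finite task family, satisfying the *history version* of Assumption 1 with a finite constant, on which regularized ERM over Markov policies has no uniform stability $\beta<\gamma$ for any sufficiently large $N$.

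In both cases, all tasks have the same cost function.

*Proof.* (Sketch; full proof in Appendix B.) The last $T-2$ steps form an *amplifier*. At each of its states, most tasks can choose between a cheap and an expensive continuation, so the policy leans toward the cheap one. A small minority must take the expensive continuation and still pays the penalty. Each task has a path along which it is always in the minority, and the value of this path follows (3) until it is of order $\nu$.

The first two steps form a *trap*, which asks the policy to guess a random label of the task. A wrong guess leads to the expensive path. A Markov policy can memorize all the training labels at a penalty of $\nu$, and the amplifier makes this worthwhile. ∎

Say that $\lambda$ *guarantees generalization* if the expected gap has an upper bound that tends to zero with $N$, uniformly over state spaces and priors satisfying Assumption 1. Theorems 2 and 3 give the threshold.

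**Corollary 2.** Fix $D>1$ and an even $|A|$, and let $T>2\ln(1+T)+40/\alpha$. Then $\lambda$ guarantees generalization if
$$\lambda\ge\frac{|A|C_{\max}}{2\pi^2}(T+200)^2,$$
and does not if
$$\lambda\le\frac{|A|C_{\max}}{2\pi^2}\big(T-2\ln(1+T)-40/\alpha\big)^2 .$$

The leading term does not depend on $D$. The constant $\gamma$ produced by our proof is extremely small, however, so we also ask when the gap can be a constant fraction of the total cost.

**Proposition 1.**

1. Let $|A|$ be even, $T\ge3$, and $\lambda\le\alpha|A|C_{\max}(T-2)/4$. For every $N$ there is a prior satisfying Assumption 1 such that, with probability at least $1-2^{-N}$, every regularized ERM policy has gap at least $\alpha^2C_{\max}(T-2)/4$.
2. Under Assumption 1, for every $\lambda>0$ and every task $M$,
$$|L_M(\hat\sigma)-L_M(\sigma_{\rm unif})|\le\sqrt D\,|A|\,C_{\max}^2T^2/\lambda .$$

*Proof.* Part 1 is proved in Appendix B. For part 2, let $X_M=\mathbb E_{\hat\sigma;M}\sum_t\langle x_{s_t}^2\rangle$, and let $\hat X$ be its training average. Relative entropy is at most $\chi^2$ divergence at each step. The chain rule and Pinsker's inequality therefore give
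$$|L_M(\hat\sigma)-L_M(\sigma_{\rm unif})|\le T\sqrt{X_M/2}.$$
Comparing the objectives of $\hat\sigma$ and $\sigma_{\rm unif}$ yields $\frac\nu2\hat X\le T\sqrt{\hat X/2}$, so $\hat X\le2T^2/\nu^2$. Now use $X_M\le D\hat X$. ∎

**Example 1.** Take any $\lambda$ covered by Theorem 2. By Proposition 1, the learned policy saves at most $2\pi^2\sqrt D\,C_{\max}$ over uniformly random play, however long the horizon. Regularization strong enough to guarantee stability leaves only a bounded benefit from training.

## 8 Discussion

With full recall, every positive regularization weight gives stability, and the bias can be made to vanish. For Markov policies, the same guarantee requires a weight of about $|A|C_{\max}T^2/(2\pi^2)$. Several questions remain.

**The size of the gap:** For fixed $D$, $|A|$ and $C_{\max}$, Proposition 1 shows that a persistent gap of order $T$ is possible up to weights of order $T$, and no further. Between this scale and the threshold, we show that the worst-case gap persists, but we do not determine its magnitude.

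**Long horizons:** The constants in Theorem 1 depend exponentially on $T$. Polynomial dependence would make the correspondence informative for long episodes. Already at $T=3$, closing the gap in Corollary 1 amounts to determining the optimal length of three-query codes.

**Local optimization:** Theorem 3 concerns global minimizers. A gradient method with early stopping may avoid the memorizing policy and keep a small gap. Theorem 1 still limits its ability to compete with the best Markov policy.

## A Proof of Theorem 1

### A.1 From codes to tasks

**Decoding sets.** Let $z$ be uniform, and fix $i$. Conditioned on reading the set $e$, decoder $i$ has a mean output $f_e\in[-1,1]$ that depends on at most $T$ coordinates. Call $e$ *good* if $\mathbb E_z[z_if_e(E(z))]\ge\eta$. This correlation averages to at least $2\eta$ over $e$, so $e$ is good with probability at least $\eta$.

By Fourier expansion of $f_e$, each good $e$ contains a nonempty set $J$ such that, for some sign $\kappa_J$,
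$$\mathbb E_z\Big[z_i\,\kappa_J\prod_{v\in J}E(z)_v\Big]\ge\eta2^{-T}.$$
Choose a maximal disjoint family of these sets, and let $U_i$ be its union. Every good $e$ meets $U_i$, so smoothness gives $|U_i|/n\ge\eta/c$. Let $\varphi_i$ be a permutation of $[n]$ that cycles each chosen set and fixes all other coordinates.

**Tasks.** Give each action a sign, using both signs. Task $(i,y)$, with $y\in\{\pm1\}$, has states $(t,v,b)\in[T]\times[n]\times\{\pm1\}$. Initially $v$ is uniform and $b=1$.

Suppose $v$ lies in a chosen set $J$. Let $b^*$ be $b$ times the sign of the action if $t\le|J|$, and let $b^*=b$ otherwise. For $t<T$, the next state is $(t+1,\varphi_i(v),b')$, where $b'$ is a random sign with mean $\alpha b^*$. The final cost is $\mathbf 1\{\kappa_Jb^*\ne y\}$. If $v\notin U_i$, then $v$ stays fixed, $b'$ is uniform, and the final cost is $\mathbf 1\{b\ne y\}$. All earlier costs are zero.

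Under every policy, $v$ is uniform at every step. For $t\ge2$, each value of $b$ has conditional probability in $[\frac{1-\alpha}2,\frac{1+\alpha}2]$. Since $\frac{1+\alpha}{1-\alpha}=D$, Assumption 1 holds.

**Lower bound.** Put $\epsilon=\eta^2\alpha^{T-1}/(c\,2^{T+2})$. Given $z$, let the prior be uniform on the tasks $(i,z_i)$. Consider the Markov policy that plays sign $E(z)_v$ at $(t,v,b)$. Its loss, averaged over $z$, is at most
$$\frac12-\frac12\cdot\frac\eta c\cdot\alpha^{T-1}\eta2^{-T}=\frac12-2\epsilon .$$

If the test index $i$ is absent from the sample, then $z_i$ is independent of the sample and of everything observed before the final cost. Every learner therefore has average loss at least $\frac12-\frac N{2k}$. For $N\le\epsilon k$, the average excess loss exceeds $\epsilon$, and so it does for some $z$. ∎

### A.2 From tasks to codes

Put $\epsilon_0=c_0\epsilon/T$. By (2), it suffices to construct a code with $k$ message bits whenever the functions $M\mapsto L_M(\sigma)/T$ $\epsilon_0$-shatter tasks $M_1,\dots,M_k$. Let $\sigma_z$ be the shattering policies, and let $\tau_i\in[0,1]$ be the thresholds.

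**Encoding.** Let $d(s,a)$ be the probability that the uniform policy visits $(s,a)$ in $M_1$, and put $B=\lceil2T|A|^T/\epsilon_0\rceil$. For each $(s,a)$, write a block of $B$ signs of which exactly $\lfloor B\sigma_z(a|s)\rfloor$ are positive. Repeat this block $\lceil|S||A|\,d(s,a)\rceil$ times. Since $\sum_{s,a}d(s,a)=T$, the length is $n\le B(T+1)|S||A|$.

**Decoding.** Decoder $i$ simulates the uniform policy in $M_i$. For each visited pair, it reads a uniformly random coordinate from that pair's blocks. By Assumption 1 these blocks exist, and each coordinate is read with probability at most $D/(B|S||A|)\le D(T+1)/n$.

If all the signs read are positive, let $Z$ be $|A|^T/T$ times the trajectory's total cost. Otherwise let $Z=0$. Without the rounding in the blocks, $Z$ would be an unbiased importance sampling estimate of $L_{M_i}(\sigma_z)/T$. Hence
$$|\mathbb EZ-L_{M_i}(\sigma_z)/T|\le|A|^TT/B\le\epsilon_0/2 .$$
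The decoder returns a random sign with mean $(Z-\tau_i)/|A|^T$. It equals $z_i$ with probability at least $\frac12+\epsilon_0/(4|A|^T)$. This gives the required code, with constants depending only on $T,|A|,D,\epsilon$. ∎

## B Proofs of the Overfitting Results

### B.1 The construction

Give half of the actions a positive sign and half a negative sign, and put $K=T-2$. A task is a triple $(i,\ell,y)\in[m]\times\mathbb F_2^n\times\{\pm1\}$. We call $i$ its *type*, and choose $m$ below.

**Amplifier.** For $1\le k\le K$, level $k$ lies at step $T-k+1$. It has a sink and states $(k,j)$, $j\in[m]$. The states $(k,j)$ cost one, and every other state in the construction costs zero. Sinks lead to sinks. For $k\ge2$, a task of type $i$ moves from $(k,j)$ to $(k-1,i)$ if $j=i$ or the action is positive. Otherwise it moves to the sink.

**Trap.** The first state is a uniform $v\in\mathbb F_2^n$. The second is $(v+\ell,b)$, where $b$ is a random sign whose mean is $\alpha$ times the sign of the first action. If the second action has sign $y$, the task moves to the sink of level $K$. Otherwise it moves to $(K,i)$.

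**Initial distribution.** With probability $p$, the episode starts in the trap. With probability $p_k$, it enters a separate corridor that leads to a uniform one of the $m+1$ states of level $k$. Transitions in corridors depend on neither the action nor the task. Choose these probabilities positive, with
$$p+\sum_{k'>k}p_{k'}\le\frac{(D-1)\,p_k}{m+1}\qquad(1\le k\le K).$$
This is possible by choosing them successively and then normalizing. They do not depend on $n$.

In every task and under every policy, each state of level $k$ has probability between $p_k/(m+1)$ and $Dp_k/(m+1)$. Each second trap state has probability between $p2^{-n}\frac{1-\alpha}2$ and $p2^{-n}\frac{1+\alpha}2$. The other state probabilities do not depend on the task. Thus Assumption 1 holds.

Let $g(v)$ and $f_0(v')+bf_1(v')$ be the mean signs of the actions at trap states $v$ and $(v',b)$. All three functions take values in $[-1,1]$. The correlation of the second action with the label is
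$$\operatorname{adv}_M=y\,\mathbb E_v\big[f_0(v)+\alpha\,g(v)f_1(v+\ell)\big].$$
A wrong guess leads to a total cost of exactly $K$. Therefore
$$L_M(\sigma)=H_\sigma(i)+\frac{pK}2(1-\operatorname{adv}_M),\tag{5}$$
where $H_\sigma(i)\in[0,T]$ is the contribution of episodes starting in corridors, and depends on the task only through its type.

### B.2 Amplification

Put $\psi(z)=\min\{\nu/2,\ z^2/(8\nu)\}$. For $\zeta\in[0,1]$, define
$$w_0(\zeta)=0,\qquad w_{k+1}(\zeta)=w_k(\zeta)+1+\psi\big((1-\zeta)w_k(\zeta)\big),$$
and abbreviate $w_k=w_k(0)$.

**Lemma 4.** Under the hypothesis of Theorem 3, $w_K\ge20\nu/\alpha$.

*Proof.* Let $h(z)=1+z^2/\omega^2$ and $\phi(z)=\omega\arctan(z/\omega)$, so that $\phi'=1/h$ and $\phi<T_\lambda$. While $w_k\le2\nu$, we have $w_{k+1}-w_k=h(w_k)$, and hence
$$\phi(w_{k+1})-\phi(w_k)\ge\frac{h(w_k)}{h(w_{k+1})}\ge1-\ln\frac{h(w_{k+1})}{h(w_k)} .$$
By telescoping, $w_k\le2\nu$ implies $k<T_\lambda+\ln(1+\nu/2)$. Since $\nu=T_\lambda^2/(2\pi^2)$, it follows that $w_{k_0}>2\nu$ for $k_0=\lceil T_\lambda+2\ln(1+T_\lambda)\rceil$. Each later step adds at least $\nu/2$, and $K-k_0\ge40/\alpha-3$. ∎

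By continuity in $\zeta$, we may fix $m\ge2D$ so that $w_K(2D/m)\ge(1-\alpha/8)w_K$. Let $W_k(i)$ be the expected total of costs and penalties from $(k,i)$ in a task of type $i$.

**Lemma 5.** Let $\mu$ be a distribution that gives each type mass at most $2/m$. For every minimizer of $F_\mu$ and every $i$,
$$(1-\alpha/8)\,w_K\le W_K(i)\le w_K .$$

*Proof.* We show by induction that $w_k(2D/m)\le W_k(i)\le w_k$, starting from $W_0=0$. By Lemma 1, the policy is uniform at sinks, so sinks have value zero.

Let $q$ be the distribution of the type given a visit to $(k,j)$. Assumption 1 gives $q(j)\le2D/m$. At this state, $\hat Q$ is larger for positive actions than for negative ones by
$$z=\sum_{i\ne j}q(i)W_{k-1}(i)\in\big[(1-2D/m)\,w_{k-1}(2D/m),\ w_{k-1}\big].$$
By Lemma 1, the optimal choice is $x(a)=-\operatorname{sign}(a)\min\{1,z/(2\nu)\}$, whose penalty is $\psi(z)$. Thus $W_k(j)=W_{k-1}(j)+1+\psi(z)$. Monotonicity of $\psi$ on $[0,\infty)$ completes the induction. ∎

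We need one more consequence of optimality. Let $\chi$ be a character of $\mathbb F_2^n$. Modify the policy in the trap so that it plays uniformly among actions of sign $\chi(v)$ at $v$, and of sign $b\chi(v')$ at $(v',b)$. The two penalties total $\nu$, and $\operatorname{adv}_M$ becomes $\alpha y\chi(\ell)$. The values $W_K$ are unchanged, and the original penalties were nonnegative. Every minimizer of $F_\mu$ therefore satisfies
$$\mathbb E_\mu[W_K(i)\operatorname{adv}_M]\ge\alpha\,\mathbb E_\mu[W_K(i)\,y\chi(\ell)]-2\nu .\tag{6}$$

### B.3 Proof of Theorem 3, part 1

Take $n=2N$ and the uniform prior on triples. With probability at least $1-2^{-N}$, the sampled vectors $\ell_1,\dots,\ell_N$ are linearly independent. In that case some character has $\chi(\ell_j)=y_j$ for all $j$.

Since $m$ is fixed, the empirical type distribution converges to uniform. Lemma 5 thus applies to the empirical distribution $\mu$ with probability tending to one. Using $|\operatorname{adv}_M|\le1$, inequality (6) and Lemma 4,
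$$w_K\,\mathbb E_\mu\operatorname{adv}_M\ge\frac{7\alpha}8w_K-2\nu-\frac\alpha8w_K\ge\frac\alpha2w_K .$$

Under the prior, $y$ is an independent uniform sign, so $\operatorname{adv}_M$ has mean zero for every policy. The empirical and population means of $H_\sigma$ differ by at most $T$ times the total variation distance between the type distributions. By (5), the gap is at least $pK\alpha/8$ with probability tending to one. ∎

### B.4 Proof of Theorem 3, part 2

Take $n=2$, and let $\chi_1,\chi_2$ be the two coordinate characters. Let $P_j$ draw $i$ and $\ell$ independently and uniformly, and set $y=\chi_j(\ell)$. Then
$$\mathbb E_{P_j}\operatorname{adv}_M=\alpha e_j,\qquad e_j=\mathbb E_v[g\chi_j]\;\mathbb E_v[f_1\chi_j].$$
Since $\mathbb E|\chi_1\pm\chi_2|=1$, every $[-1,1]$-valued $f$ has $|\mathbb Ef\chi_1|+|\mathbb Ef\chi_2|\le1$. Cauchy–Schwarz then gives
$$\sqrt{|e_1|}+\sqrt{|e_2|}\le1.\tag{7}$$

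Let $\sigma$ minimize $F_\mu$ for $\mu=\tau P_1+(1-\tau)P_2$, where $\tau\in[0,1]$. The type is uniform and independent of $(\ell,y)$, and $W_K\ge16\nu/\alpha$ by Lemmas 4 and 5. Applying (6) with both characters,
$$\tau e_1+(1-\tau)e_2\ge\max\{\tau,1-\tau\}-\tfrac18\ge\tfrac38 .$$
One of $e_1,e_2$ is therefore at least $3/8$, and by (7) the other is less than $1/6$. By (5), the statistic
$$\Psi(\sigma):=\mathbb E_{P_2}L_M(\sigma)-\mathbb E_{P_1}L_M(\sigma)=\tfrac12pK\alpha\,(e_1-e_2)$$
satisfies $|\Psi|\ge\gamma_0:=pK\alpha/10$ at every such minimizer. It is positive when $\tau=1$ and negative when $\tau=0$.

Now mix each task's transition kernel with the average kernel of all tasks, giving the average weight $\zeta$. One-step ratios become finite, and the costs are common to all tasks, so the history version of Assumption 1 holds.

The objective, and $\Psi$ as a difference of losses, are jointly continuous in the policy, $\mu$ and $\zeta$. Limits of minimizers are therefore minimizers. By compactness, we can fix $\zeta>0$ such that every minimizer has $|\Psi|\ge\gamma_0/2$ whenever $\mu$ is within $\zeta$ of the segment from $P_2$ to $P_1$. We can also ensure that the signs near the two endpoints are as before.

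For large $N$, there is a sequence of samples, each differing from the previous one in a single task, whose empirical distributions follow this segment to within $O(m/N)$. At some step $\Psi$ changes sign, and hence changes by at least $\gamma_0$. Under uniform stability $\beta$, replacing one task changes each task loss by at most $2\beta$, and $\Psi$ by at most $4\beta$. Thus $\beta\ge\gamma_0/4$.

Both parts of Theorem 3 therefore hold with $\gamma=pK\alpha/40$. ∎

### B.5 Proof of Proposition 1, part 1

Use the construction with $m=1$, $n=2N$, $p=\alpha$, $p_K=1-\alpha$, and no other corridors. Actions have no effect in the amplifier. Both states of each level have probability in $[\frac{1-\alpha}2,\frac{1+\alpha}2]$, so Assumption 1 holds. Every minimizer is uniform in the amplifier, which gives $W_K=K$.

Take the uniform prior. When the sampled vectors are linearly independent, (6) gives
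$$\mathbb E_\mu\operatorname{adv}_M\ge\alpha-2\nu/K\ge\alpha/2 .$$
The population mean of $\operatorname{adv}_M$ is zero, and there is only one type. By (5), the gap is at least $\alpha^2K/4$. ∎
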